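# Three Outcomes, √n Cells: A Barrier for the Total Variation Posterior under I.I.D. Cell Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knoblauch and Vomfell (2020) obtain a robust posterior for discrete outcomes by drawing the data-generating mechanism from a nonparametric posterior and projecting it onto a model in Total Variation Distance (TVD). We ask how much can be gained by changing their prior. We consider balanced designs with $K$ covariate values, each observed $n/K$ times, where $n/K$ exceeds a constant and $K\gg\log^2 n$. The model is smooth, identifiable and correctly specified, with free intercepts and probabilities bounded away from zero. The prior makes the $K$ conditional distributions i.i.d., but may be improper, singular, and tuned to $n$ and to the model. With three or more outcomes, every such prior has a true parameter at which the expected posterior mass within $cK/n$ of the truth is $O(n/K^2)$. Uniform root-$n$ contraction is therefore impossible once $K\gg\sqrt n$, and the original uninformative prior already attains the best rate, $n^{-1/2}+K/n$. Binary outcomes are an exception: there, Jeffreys' prior keeps the root-$n$ rate up to $K$ of order $n/\log n$.

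## 1 INTRODUCTION

Generalized Bayesian methods gain robustness by replacing the Kullback-Leibler divergence with a discrepancy that is less sensitive to outliers (Jewson et al., 2018). For discrete outcomes, Knoblauch and Vomfell (2020) use the TVD within the posterior bootstrap of Lyddon et al. (2019) and Fong et al. (2019). They prove that the empirical TVD minimizer is strongly consistent on a fixed finite table of covariates and outcomes. In their experiments, little efficiency is lost when the model is correct.

Their loss compares the model with a separate estimate of the conditional distribution at each covariate value, or *cell*. A few categorical covariates already produce many cells, and small biases within cells accumulate, as in the problem of Neyman and Scott (1948). The natural Bayesian remedy is a better prior. Knoblauch and Vomfell send the mass of their Dirichlet process to zero, which leaves this choice entirely open.

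Existing theory does not say whether the remedy works. The asymptotics of Lyddon et al. (2019) and Pompe (2021) concern smooth losses. Kitagawa et al. (2020) allow nondifferentiable functionals, but in a fixed dimension. Arellano and Bonhomme (2009) characterize bias-reducing priors for integrated likelihoods rather than projections. The closest work is on probability matching priors (Welch and Peers, 1963; Peers, 1965; Datta and Ghosh, 1995; Datta, 1996). It derives differential equations for the prior by assuming a smooth density that does not change with the sample size. We make neither assumption.

For balanced designs with enough replicates, priors that are i.i.d. across cells, and the regular models of Section 2, we make three contributions:

1. With at least three outcomes, no prior achieves a uniform contraction rate better than $K/n$ (Proposition 2). Behind this lies an impossibility result for arbitrary priors on a single multinomial distribution (Proposition 1).
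2. The bound is sharp. If $K\gg\log^2n$, every fixed Dirichlet prior, including the original one, attains $n^{-1/2}+K/n$ (Proposition 3 and Corollary 1).
3. With two outcomes, the original prior meets the same barrier (Proposition 4), but Jeffreys' prior replaces $K/n$ by $e^{-cn/K}$. A non-Bayesian variant does the same for any finite number of outcomes (Proposition 5).

Section 2 fixes the setting, and Section 3 explains the source of the bias. Section 4 presents the lower bound, and Section 5 shows how to get around it. Complete proofs are in the Appendix.

## 2 CELLS & PRIORS

### 2.1 The posterior bootstrap

There are $k$ outcomes and $K$ cells. In each cell $x$ we observe $m$ independent outcomes from $f_{\theta_0}(\cdot|x)$, so $n=Km$. We write $S_x$ for the vector of counts, $\Delta$ for the open probability simplex in $\mathbb R^k$, and $p^S=\prod_y p_y^{S_y}$.

A *cell prior* is any $\sigma$-finite measure $\pi$ on the closed simplex such that $0<\int p^S\,\pi(dp)<\infty$ for every count vector $S$ with positive entries. For such $S$, the posterior is proportional to $p^S\pi(dp)$. For counts with a zero entry, any rule for drawing a probability vector may be used. Every proper prior that charges $\Delta$ is a cell prior.

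To sample from the *TVD posterior*, draw $\tilde p_x$ from the posterior given $S_x$, independently across cells. Then return a minimizer $\tilde\theta$ of

$$
L(\theta)=\frac1{2K}\sum_x W_x\sum_y\big|\tilde p_{xy}-f_\theta(y|x)\big|. \tag{1}
$$

The weights $W_x\ge0$ are i.i.d. and independent of everything else, with $\mathbb EW_x=1$ and $\mathbb EW_x^2\le2$. Probabilities are taken over both the data and the draw. Hence $\mathbb P_{\theta_0}(\tilde\theta\in A)$ is the expected posterior mass of $A$.

This covers a Dirichlet process of any mass $\alpha$ whose base measure is the product of the uniform law on cells and any law $g$ on outcomes. In that case $W_x$ is a rescaled $\mathrm{Gamma}(m+\alpha/K)$ variable, and $\tilde p_x\sim\mathrm{Dir}(S_x+a)$ with pseudo-counts $a=\alpha g/K$. The choice of Knoblauch and Vomfell is $a=0$.

### 2.2 The model

**Assumption 1.** The set $\Theta\subset\mathbb R^d$ is compact and convex. For some $\kappa>0$, each map $\theta\mapsto f_\theta(y|x)$ is at least $\kappa$ and has first and second derivatives bounded by $1/\kappa$. Moreover, $K^{-1}\sum_{x,y}|f_\theta(y|x)-f_{\theta'}(y|x)|\ge\kappa|\theta-\theta'|$.

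**Assumption 2 (free intercepts).** There are an open ball $U$ with closure in $\Delta$, and a continuously differentiable map $p\mapsto\theta_p$ from a neighbourhood of $\overline U$ into the interior of $\Theta$, such that $f_{\theta_p}(\cdot|x)=p$ for all $x$.

For a suitable $\Theta$, both assumptions hold for multinomial logit and ordered probit regression with bounded covariates whose empirical covariance is uniformly nonsingular.

Constants may depend on $k$, $\Theta$, $\kappa$, $U$ and the map $\theta_p$. They never depend on $K$ or $m$. In Propositions 1 and 2 they do not depend on the prior either.

## 3 MOTIVATION

### 3.1 Why does the number of cells matter?

Informally, minimizing (1) takes a median across cells. Consider one cell with true distribution $p$, and write $\mathbb P_p$ for the joint law of its counts and its posterior draw $\tilde p$. Probability can only be moved from one outcome to another. The population version of (1) is therefore minimized at $p$ when the numbers $\mathbb P_p(\tilde p_y\le p_y)$ are equal for all $y$.

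Typically they differ by about $m^{-1/2}$. The density of $\tilde p_y$ near $p_y$ is about $m^{1/2}$, so the median moves by about $1/m=K/n$. This exceeds the sampling error $n^{-1/2}$ once $K\gg\sqrt n$. Maximum likelihood has no such bias.

### 3.2 Why consider every prior?

For a fixed smooth prior, an Edgeworth expansion turns the balance condition into differential equations. But the prior could depend on $m$, sit on a fine lattice, or oscillate on the scale $m^{-1/2}$. No such expansion is then available. These priors cannot be dismissed: Müller and Norets (2016) show that tailor-made priors can restore frequentist coverage in nonstandard problems. Most of our work goes into showing that they do not help here.

## 4 A BETTER PRIOR?

### 4.1 One cell

**Proposition 1.** *Let $k\ge3$, and let $U$ be an open ball with closure in $\Delta$. There are $c>0$ and $m_0$ with the following property. For every $m\ge m_0$ and every cell prior, there exist $p\in U$ and outcomes $y,y'$ such that*

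$$
\mathbb P_p\Big(\tilde p_y<p_y-\frac cm\Big)>\mathbb P_p\Big(\tilde p_{y'}\le p_{y'}+\frac cm\Big)+\frac c{\sqrt m}. \tag{2}
$$

*Proof sketch.* Suppose that a sequence of priors is balanced up to $o(m^{-1/2})$ on $U$. We first show that the posteriors stay within $O(m^{-1/2})$ of the data. We then show that the rescaled priors have a nonzero local limit.

The central step is a rigidity argument. Differentiating the balance condition equates two averages over the posterior marginals: four times their squared $L^2$ norm, and their Gini mean difference. The first is convex in the distribution and the second is concave. Averaged over the data, the standardized marginals are Gaussian, and for a Gaussian the two quantities agree. Jensen's inequality must therefore be tight, so the marginals themselves are asymptotically Gaussian.

It follows that the limiting prior solves a system of probability matching equations. For $k\ge3$ this system has no nonzero solution. ∎

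In particular, no sequence of priors makes $\mathbb P_p(\tilde p_y\le p_y)=\tfrac12+o(m^{-1/2})$ for all $y$, uniformly on an open set.

### 4.2 Many cells

**Proposition 2.** *Let $k\ge3$, and let Assumptions 1 and 2 hold. There are $c,C,m_0>0$ such that for all $K$, all $m\ge m_0$ and every cell prior, some $\theta_0\in\{\theta_p:p\in U\}$ satisfies*

$$
\mathbb P_{\theta_0}\Big(L\text{ has a local minimizer within }\frac{cK}{n}\text{ of }\theta_0\Big)\le\frac{Cn}{K^2}. \tag{3}
$$

*Proof sketch.* By (2), moving probability from $y$ to $y'$ lowers the expected loss at rate $m^{-1/2}$ throughout this ball. The noise in the slope has order $K^{-1/2}$. ∎

Since (3) excludes local minimizers, starting a local optimizer at the maximum likelihood estimate does not avoid the barrier.

### 4.3 Sharpness

**Proposition 3.** *Let Assumption 1 hold, and use a Dirichlet prior with fixed pseudo-counts $a\in[0,\infty)^k$. There are $C$ and $m_0$, depending also on $a$, such that for all $K$, $m\ge m_0$, $\theta_0\in\Theta$ and $t\ge1$, a global minimizer of $L$ satisfies*

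$$
\mathbb P_{\theta_0}\Big(|\tilde\theta-\theta_0|>\frac t{\sqrt n}+\frac{CK}n\Big)\le\frac Ct+\frac{C\log n}{\sqrt K}.
$$

Say that the posterior *contracts uniformly at rate $r_n$* if $\sup_{\theta_0}\mathbb P_{\theta_0}(|\tilde\theta-\theta_0|>t_nr_n)\to0$ whenever $t_n\to\infty$.

**Corollary 1.** *Let $k\ge3$, let Assumptions 1 and 2 hold, and suppose that $m\ge m_0$ and $K/\log^2n\to\infty$. The best uniform contraction rate over all sequences of cell priors is $n^{-1/2}+K/n$. It is attained by $a=0$.*

## 5 BINARY OUTCOMES & A REPAIR

With two outcomes, the original prior still meets the barrier.

**Proposition 4.** *Let $k=2$ and $a=0$, and let Assumptions 1 and 2 hold. Fix $p\in U$ with $p_1\ne1/2$. Then (3) holds at $\theta_0=\theta_p$ for all $K$ and all $m\ge m_0$, with constants depending also on $p$.*

Here, however, a better prior exists. The theory of Welch and Peers (1963) suggests that Jeffreys' prior should cancel the leading bias term. It turns out to cancel every power of $1/m$.

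**Proposition 5.** *Let $k\ge2$, and let Assumption 1 hold. Suppose that the vectors $\tilde p_x$ in (1) are independent across cells, with marginals*

$$
\tilde p_{xy}\mid S_x\sim\mathrm{Beta}\big(S_{xy}+\tfrac12,\;m-S_{xy}+\tfrac12\big).
$$

*Their coordinates need not sum to one. Then the bound of Proposition 3 holds with $K/n$ replaced by $e^{-4\kappa n/K}$. In particular, the rate is $n^{-1/2}$ whenever $\log^2n\ll K\le8\kappa n/\log n$.*

For $k=2$, these are the marginals of the original algorithm with $\alpha=K$ and a uniform base measure. For $k\ge3$, they treat each outcome against the rest. By Proposition 1, no cell prior produces them when $m$ is large. Each coordinate is within $m^{-1/2}$ of $S_{xy}/m$ in expectation, so the repaired loss still approximates the empirical TVD.

## 6 CONCLUSION

In balanced designs with three or more outcomes, no i.i.d. cell prior improves the worst-case rate of the TVD posterior, and root-$n$ contraction ends at $\sqrt n$ cells. Proposition 5 shows that the absolute-error loss alone does not cause this. The barrier arises from requiring each cell's draw to come from one coherent posterior.

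The lower bound does not cover priors that pool cells or treat them differently, designs with random cell sizes, or fewer than $m_0$ replicates. Nor does it cover TVD posteriors built from tests, such as that of Baraud (2024).

## A Proofs

Throughout, $\varepsilon=m^{-1/2}$, $H=\{z\in\mathbb R^k:\sum_yz_y=0\}$, and $e_y$ is a coordinate vector. Balls in the simplex are taken within its affine hull. For one cell, put

$$
\hat p=\frac Sm,\qquad Z=\frac{\hat p-p}\varepsilon,\qquad D=\frac{\tilde p-p}\varepsilon,\qquad s_y=\operatorname{sign}D_y,\qquad\psi_y(p)=\mathbb E_ps_y.
$$

Under $\mathbb P_p$, the vector $Z$ is uniformly sub-Gaussian and satisfies $\mathbb E_p|Z|^2\le1$. Its covariance is $\Sigma_p=\operatorname{diag}(p)-pp^\top$, with diagonal entries $v_y=p_y(1-p_y)$.

### A.1 Proposition 1

For $p\in U$ and $u\in H$ with $p+\varepsilon u\in\Delta$, write $\langle u,Z\rangle_p=\sum_yu_yZ_y/p_y$. Then

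$$
\frac{d\mathbb P_{p+\varepsilon u}}{d\mathbb P_p}=1+\langle u,Z\rangle_p+R,\qquad\mathbb E_p|R|\le C|u|^2. \tag{4}
$$

Indeed, with $\chi=\sum_yu_y^2/p_y$, we have $\mathbb E_pR^2=(1+\chi/m)^m-1-\chi$. This proves (4) for $|u|\le1$. For larger $u$, use $\mathbb E_p|R|\le2+\sqrt\chi$. In particular, the two laws are within $C|u|$ in total variation.

Suppose that the proposition fails. Then, along a sequence $m\to\infty$, there are cell priors $\pi=\pi_m$ and positive numbers $c_m\to0$ such that

$$
\mathbb P_p(D_y<-c_m\varepsilon)\le\mathbb P_p(D_{y'}\le c_m\varepsilon)+c_m\varepsilon\qquad\text{for all }p\in U\text{ and all }y,y'. \tag{5}
$$

All estimates below hold for large $m$, uniformly on compact subsets of $U$. We pass to subsequences freely.

**Step 1: the signs are balanced.** Let $y\ne y'$ and $\tau\in[2c_m\varepsilon,1]$. Apply (5) at $p+2\tau\varepsilon(e_y-e_{y'})$, and return to $\mathbb P_p$ using (4). This gives

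$$
\mathbb P_p(D_y\le\tau)\le\mathbb P_p(D_{y'}<-\tau)+C\tau.
$$

Adding the same inequality with $y$ and $y'$ exchanged gives the first statement below, for all $\tau\ge0$. Taking $\tau=2c_m\varepsilon$ gives the second.

$$
\mathbb P_p(|D_y|\le\tau)\le C\tau+o(\varepsilon),\qquad\psi_y(p)-\psi_{y'}(p)=o(\varepsilon). \tag{6}
$$

Some coordinate of $D$ is always nonnegative. Together with (6), this yields

$$
\mathbb P_p(D_y\ge0)\ge1/k-o(1)\qquad\text{for every }y. \tag{7}
$$

**Step 2: the posterior stays near the data.** For $q\in U$, the vector $mq$ is a convex combination of positive count vectors. By Hölder's inequality, $\Pi_q(d\tilde p)\propto\tilde p^{\,mq}\pi(d\tilde p)$ is therefore a probability measure. Define

$$
\xi_y=\varepsilon^{-1}\log(\tilde p_y/q_y),\qquad\Lambda(z)=\log\int e^{z\cdot\xi}\,d\Pi_q\quad(z\in H).
$$

On any fixed ball, $\Lambda$ is finite, smooth and convex for large $m$. Also, $d\Pi_{q+\varepsilon z}=e^{z\cdot\xi-\Lambda(z)}d\Pi_q$. We claim that $\sup_{|z|\le1}\Lambda(z)\le C$.

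Let $b=k^{-1/2}\inf_{q\in U}\min_yq_y$. For a unit vector $u\in H$, the index $y$ of its smallest coordinate satisfies $(e_y-q)\cdot u\le-b$. Set

$$
r=\sqrt{2k},\qquad t=4r/b,\qquad T=(3r+2t)^2/(2r)\ge1.
$$

Suppose that $A=\max_{|z|\le T}\Lambda(z)\to\infty$ for some $q=q_m$ in a compact subset of $U$. The maximum is attained at a point $Tu$ with $|u|=1$. The gradient there is $\lambda u$, where $\lambda\ge A/T$ because $\Lambda$ is convex and $\Lambda(0)=0$. Choose $y$ for this $u$, and put $p=q+\varepsilon(T+2r)u$.

With $\mathbb P_p$-probability at least $1-1/(2k)$, we have $\hat p=q+\varepsilon z$ with $|z-(T+2r)u|\le r$. For such $z$, convexity gives $\Lambda(z)\ge A+rA/T$. The point $z'=z+t(e_y-q)$ satisfies $u\cdot(z'-Tu)\le-r$ and $|z'-Tu|\le3r+2t$. Hence

$$
|z'|^2\le T^2-2Tr+(3r+2t)^2=T^2,
$$

and so $\Lambda(z')\le A$. Jensen's inequality gives $q\cdot\xi\le0$. Therefore

$$
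\int e^{t\xi_y}\,d\Pi_{\hat p}\le\int e^{t(e_y-q)\cdot\xi}\,d\Pi_{\hat p}=e^{\Lambda(z')-\Lambda(z)}\le e^{-rA/T}\to0.
$$

Since $D_y\ge0$ implies $\xi_y\ge-C$, we obtain $\mathbb P_p(D_y\ge0)\le1/(2k)+o(1)$. This contradicts (7) and proves the claim.

Apply the claim with $z=(e_y-e_{y'})/2$ for all pairs, and note that $\min_y\xi_y\le0\le\max_y\xi_y$. It follows that $\int|\xi|^2d\Pi_q\le C$.

Now introduce the joint measure $\mathbb M=\pi(dp)\,\mathbb P_p(dS,d\tilde p)$. Let $M$ be its marginal for $\hat p$, which is finite on $U$. Given $\hat p\in U$, the vectors $p$ and $\tilde p$ are i.i.d. with law $\Pi_{\hat p}$ under $\mathbb M$. Consequently,

$$
\int g(\hat p)\,s_y\,d\mathbb M=0\qquad\text{for every function }g\text{ supported in }U. \tag{8}
$$

We also have

$$
\mathbb E_{\mathbb M}\big[|Z|^2\,\big|\,\hat p\big]\le C,\qquad\frac{M(\{q\})}{M(\{q'\})}\le Ce^{C|q-q'|/\varepsilon} \tag{9}
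$$

for lattice points $q,q'$. The first bound follows from $|\tilde p_y-q_y|\le\varepsilon|\xi_y|$. For the second, write $M(\{q\})=\mathbb P_q(\hat p=q)\int(p/q)^{mq}\,d\pi$. By Stirling's formula, the first factor has exact order $m^{-(k-1)/2}$. The logarithm of the second has derivative $\varepsilon^{-1}\int z\cdot\xi\,d\Pi_q$ in the direction $z\in H$.

**Step 3: the prior has a nonzero local limit.** Let $V$ be an open ball concentric with $U$. Choose its radius $\rho\le1/4$ to be less than half that of $U$. For $q\in V$, let $\delta(q)$ be the distance to the boundary of $V$, and define

$$
B_q=B\big(q,\delta(q)^{3/2}\big),\qquad F(q)=\int_{B_q}e^{-1/\delta}\,dM.
$$

Choose $w=w_m$ with $F(w)\ge\frac12\sup F$. We show that $\delta(w)$ stays bounded away from zero.

*A first bound.* We have $\delta(w)\ge c\sqrt\varepsilon$ for a small constant $c$. Otherwise, take $w'$ on the same radius with $\delta(w')=4c\sqrt\varepsilon$. The ball $B_{w'}$ contains a lattice point, and $B_w$ contains at most $(m+1)^k$. By (9),

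$$
\frac{F(w)}{F(w')}\le C(m+1)^k\exp\Big(\frac{5Cc}{\sqrt\varepsilon}-\frac1{6c\sqrt\varepsilon}\Big).
$$

For small $c$ this tends to zero, contrary to the choice of $w$.

*Linearizing the weight.* Suppose that $\delta(w)\to0$. Let $u$ be the outward radial unit vector at $w$, and put

$$
r=\delta(w)^{3/2},\qquad\lambda=\delta(w)^{-2},\qquad h(q)=e^{-\lambda u\cdot(q-w)}.
$$

The first bound gives $\varepsilon\lambda\le C$ and $r/\varepsilon\to\infty$. On $B(w,3r)$, the Hessian of $1/\delta$ is $O(r^{-2})$. Thus $e^{-1/\delta}$ and $e^{-1/\delta(w)}h$ agree there up to constant factors. This ball is covered by boundedly many balls $B_q$, so the choice of $w$ gives

$$
I:=\int_{B(w,3r)}h\,dM\le C\int_{B(w,r)}h\,dM. \tag{10}
$$

Since $h(\hat p)=h(p)e^{-\varepsilon\lambda u\cdot Z}$ and $\mathbb P_p(|Z|\le2)\ge3/4$, we also have

$$
\int_{B(w,2r)}h\,d\pi\le CI,\qquad\mathbb E_p\big[h(\hat p)(1+|Z|)\big]\le Ch(p). \tag{11}
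$$

*Tilting.* Put $\sigma=\varepsilon^2\lambda\le C\varepsilon$. Reweighting $\mathbb P_p$ by $h(\hat p)$ gives exactly $\mathbb P_{p^*}$, where $p_y^*\propto p_ye^{-\sigma u_y}$. The vector

$$
a(p)=(p-p^*)/\sigma=\Sigma_pu+O(\sigma)
$$

lies in $H$. On $V$ it is uniformly bounded and Lipschitz, and its norm is bounded below.

Let $0\le\varphi\le1$ be $(1/r)$-Lipschitz, equal to one on $B(w,r)$ and zero outside $B(w,2r)$. By (8), $\int h(\hat p)\varphi(\hat p)\,a(\hat p)\cdot s\,d\mathbb M=0$. Replace $(\varphi a)(\hat p)$ by $(\varphi a)(p)$. The difference is at most $C\varepsilon|Z|/r$, and it vanishes unless $p$ or $\hat p$ lies in $B(w,2r)$. By (9) and (11), the integral changes by at most $C\varepsilon I/r$.

Next, let $s_y^*=\operatorname{sign}(\tilde p_y-p_y^*)$. Since $a(p)\in H$, (6) gives

$$
\mathbb E_p\big[h(\hat p)\,a(p)\cdot s^*\big]=\mathbb E_p[h(\hat p)]\sum_ya_y(p)\psi_y(p^*)=o(\varepsilon)h(p).
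$$

Combining these two estimates with (11),

$$
\int h(\hat p)\varphi(p)\sum_ya_y(p)(s_y^*-s_y)\,d\mathbb M\le\frac{C\varepsilon I}r. \tag{12}
$$

Every summand is nonnegative. The $y$-th is at least $|a_y(p)|$ when $\tilde p_y$ lies in the closed interval between $p_y^*$ and $p_y$.

Condition on $\hat p\in B(w,r)$, and choose $y$ with $|a_y(\hat p)|\ge2c$. By (9), the posterior gives mass at least $1/2$ to a ball of radius $C\varepsilon$ about $\hat p$. On this ball, $\varphi\ge1/2$ and $|a_y|\ge c$, and $a_y$ has constant sign. Divide the ball into $O(\varepsilon/\sigma)$ slabs of width $c\sigma$ in coordinate $y$. By Cauchy–Schwarz, $p$ and $\tilde p$ fall in the same slab with probability at least a constant times $\sigma/\varepsilon$. By symmetry, they are in the required order on at least half of that event.

Using (10), the left side of (12) is therefore at least a constant times $\sigma I/\varepsilon=\varepsilon\lambda I$. Hence $\delta(w)^{-1/2}=\lambda r\le C$, a contradiction.

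*The limit.* Multiply $\pi$ by a constant so that $F(w)=1$. This changes no posterior. Since $\sup F\le2$, the measures $M$ are bounded on each compact subset of $V$. So are the measures $\pi$, because $\hat p$ concentrates at $p$. A fixed compact subset of $V$ has $M$-mass at least one. Along a subsequence, $M$ therefore converges vaguely to a nonzero Radon measure $\mu$ on $V$.

For compact $E\subset V$, (9) now gives

$$
\int(1+|Z|^2)\,\mathbf 1\{p\in E\text{ or }\hat p\in E\}\,d\mathbb M=O(1). \tag{13}
$$

Suppose that an integrand $g(q,Z,D)$ vanishes for $q\notin E$ and is $O(1+|Z|)$-Lipschitz in $q$. By (13), switching between $q=p$ and $q=\hat p$ changes its $\mathbb M$-integral by $O(\varepsilon)$. We use this repeatedly.

**Step 4: the posterior marginals are Gaussian.** Fix $\tau\in(0,1]$. We always let $m\to\infty$ before $\tau\to0$, and the constants in $O(\sqrt\tau)$ do not depend on $\tau$. Write $\gamma_v$ for the $N(0,v)$ density.

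For $p\in V$ and $u\in H$ with $|\varepsilon u|\le\rho$, (4), (6) and Cauchy–Schwarz give

$$
\psi_y(p+\varepsilon u)=\mathbb E_p\operatorname{sign}(D_y-u_y)+\mathbb E_p\big[\langle u,Z\rangle_p\,s_y\big]+O\big(|u|^{3/2}+|u|^2\big)+o(1)|u|.
$$

Put $u=\tau G$ with $G\sim N(0,\Sigma_p)$, multiply by $G/\tau$, and average over the event $|\varepsilon\tau G|\le\rho$. Dropping this restriction on the right side costs $o(1)$. Direct Gaussian integration gives

$$
\mathbb E_G\big[G\langle G,Z\rangle_p\big]=Z,\qquad\mathbb E_G\big[G\operatorname{sign}(D_y-\tau G_y)\big]=-2\tau\,\gamma_{\tau^2v_y}(D_y)\,\Sigma_pe_y.
$$

By (6), the left side equals, up to $o(1)$, a vector $J(p)\in H$ that does not depend on $y$. Thus

$$
\mathbb E_p[Zs_y]=J(p)+2\,\mathbb E_p\big[\gamma_{\tau^2v_y}(D_y)\big]\,\Sigma_pe_y+O(\sqrt\tau)+o(1). \tag{14}
$$

Take the $y$-th coordinate of (14) and sum over $y$. The vector $J(p)$ drops out. Integrate against $\varphi(p)\pi(dp)$, where $\varphi\ge0$ is Lipschitz with compact support in $V$. Then switch from $p$ to $\hat p$ in $\varphi$ and $v_y$.

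Given $\hat p$, the vectors $Z$ and $Z'=(\hat p-\tilde p)/\varepsilon$ are i.i.d., and $D=Z-Z'$. Hence $\mathbb E_{\mathbb M}[Z_ys_y\,|\,\hat p]=\frac12\mathbb E_{\mathbb M}[|D_y|\,|\,\hat p]$. Let $\nu_y$ be the conditional law of $Z_y/\sqrt{v_y(\hat p)}$ given $\hat p$, with distribution function $F_y$. Define the bilinear form

$$
Q(\nu,\nu')=\iint\Big(2\gamma_{\tau^2}(t-t')-\tfrac12|t-t'|\Big)\,\nu(dt)\,\nu'(dt').
$$

We have shown that

$$
\sum_y\int\varphi\sqrt{v_y}\;Q(\nu_y,\nu_y)\,dM=O(\sqrt\tau)+o(1). \tag{15}
$$

Let $\mathcal N$ be the standard normal law, with distribution function $\Phi$. Expand

$$
Q(\nu_y,\nu_y)=Q(\nu_y-\mathcal N,\nu_y-\mathcal N)+2Q(\nu_y,\mathcal N)-Q(\mathcal N,\mathcal N).
$$

We treat the three terms in turn.

- The kernel $\gamma_{\tau^2}(t-t')$ is positive definite. For $\zeta=\nu_y-\mathcal N$, Cramér's identity states that $-\frac12\iint|t-t'|\,d\zeta\,d\zeta=\|F_y-\Phi\|_2^2$ (see Székely and Rizzo, 2013). So the first term is at least $\|F_y-\Phi\|_2^2$.
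- The quantity $Q(\nu_y,\mathcal N)$ is the conditional expectation of a Lipschitz function of $Z_y/\sqrt{v_y}$. Switch back from $\hat p$ to $p$, and apply the central limit theorem under $\mathbb P_p$, which is uniform on $V$. This shows that $Q(\nu_y,\mathcal N)$ can be replaced by $Q(\mathcal N,\mathcal N)$ inside the integral, at a cost of $o(1)$.
- Finally, $Q(\mathcal N,\mathcal N)=2\{2\pi(2+\tau^2)\}^{-1/2}-\pi^{-1/2}=O(\tau^2)$.

Insert these facts into (15), and let $m\to\infty$ and then $\tau\to0$. We obtain

$$
\int_E\|F_y-\Phi\|_2^2\,dM\to0\qquad\text{for every compact }E\subset V\text{ and every }y. \tag{16}
$$

**Step 5: the limiting equations.** Let $\varphi$ be smooth with compact support in $V$. By (8), Taylor's theorem and (13),

$$
0=\int\varphi(\hat p)(s_y-s_{y'})\,d\mathbb M=\int\varphi\,(\psi_y-\psi_{y'})\,d\pi+\varepsilon\int\nabla\varphi\cdot\mathbb E_p\big[Z(s_y-s_{y'})\big]\,d\pi+O(\varepsilon^2).
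$$

The first term on the right is $o(\varepsilon)$ by (6). Divide by $\varepsilon$ and substitute (14). The vector $J(p)$ cancels again.

Integration by parts shows that $\iint\gamma_{\tau^2}(t-t')\,d\nu_y\,d\nu_y$ differs from $\gamma_{2+\tau^2}(0)$ by at most $2\|\gamma_{\tau^2}'\|_2\|F_y-\Phi\|_2$. Switching from $p$ to $\hat p$ and using (16), we get

$$
\int(\nabla\varphi\cdot\Sigma_pe_y)\,\mathbb E_p\big[\gamma_{\tau^2v_y}(D_y)\big]\,d\pi\;\longrightarrow\;\gamma_{2+\tau^2}(0)\int\frac{\nabla\varphi\cdot\Sigma_pe_y}{\sqrt{v_y}}\,d\mu.
$$

Letting $\tau\to0$, we conclude that

$$
\int\frac{\nabla\varphi\cdot\Sigma_pe_y}{\sqrt{v_y}}\,d\mu\quad\text{does not depend on }y. \tag{17}
$$

Setting each of these integrals to zero would give the weak form of the matching equations of Datta and Ghosh (1995). Condition (17) is weaker, but it too has no nonzero solution.

**Step 6: the equations have no solution.** Use coordinates $\eta\in H$ with $p_y\propto e^{\eta_y}$. Let $\partial_y$ denote differentiation along $e_y-k^{-1}\mathbf 1$. Then $\sum_y\partial_y=0$ and $\partial_yp=\Sigma_pe_y$. With $t_j=p_j/(1-p_j)$,

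$$
\partial_y\log\sqrt{v_j}=\tfrac12(1-t_j)\big(\mathbf 1\{j=y\}-p_y\big). \tag{18}
$$

View $\mu$ as a distribution in $\eta$. By (17), $\partial_y(\mu/\sqrt{v_y})$ equals a distribution $\ell$ that does not depend on $y$. Equivalently,

$$
\partial_y\mu=(\tfrac12-p_y)\mu+\sqrt{v_y}\,\ell.
$$

Summing over $y$ determines $\ell$, and we arrive at

$$
\partial_y\mu=\Big(\tfrac12-p_y-\tfrac{k-2}2\,\omega_y\Big)\mu,\qquad\omega_y=\frac{\sqrt{v_y}}{\sum_j\sqrt{v_j}}. \tag{19}
$$

Every first derivative of $\mu$ is a smooth multiple of $\mu$. By induction on the local Sobolev order, $\mu$ is a smooth function. Along any path, (19) is a linear differential equation. As $\mu\ne0$ and $V$ is connected, $\mu$ vanishes nowhere.

We have $\partial_1\partial_2\mu=\partial_2\partial_1\mu$ and $\partial_1p_2=\partial_2p_1$. Since $k\ne2$, (19) then forces $\partial_1\omega_2=\partial_2\omega_1$ on $V$. By analyticity, this holds on all of $\Delta$.

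On the other hand, with $\bar t=\sum_j\omega_jt_j$, formula (18) gives

$$
2(\partial_1\omega_2-\partial_2\omega_1)=\omega_2p_1(t_2-\bar t)+\omega_1p_2(\bar t-t_1)+\omega_1\omega_2(t_1-t_2).
$$

Divide by $\omega_1$, and let $p$ tend to a point $(0,p_2,\dots,p_k)$ with $0<p_2<\min_{j\ge3}p_j$. Since $p_1/\omega_1\to0$, the limit is

$$
p_2\bar t-\omega_2t_2=\frac{p_2}{\sum_j\sqrt{v_j}}\Big(\sum_{j\ge2}p_j\sqrt{t_j}-\sqrt{t_2}\Big)>0.
$$

This contradiction proves the proposition. ∎

### A.2 Proposition 2

Take $p,y,y'$ from Proposition 1, and call its constant $c_0$. Put $\theta_0=\theta_p$. Let $z$ be the derivative of the map $p\mapsto\theta_p$ in the direction $e_{y'}-e_y$.

For small $c$ and large $m$, the ball $|\theta-\theta_0|\le c/m$ lies in the interior of $\Theta$. Throughout this ball, and for every $x$, we have $\max_j|f_\theta(j|x)-p_j|\le c_0/m$. Moreover, the derivative of $f_\theta(\cdot|x)$ along $z$ is $e_{y'}-e_y+O(1/m)$.

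At every point of the ball, the one-sided derivative of $L$ along $z$ is therefore at most

$$
X=\frac1K\sum_xW_x\Big(\mathbf 1\Big\{\tilde p_{xy'}\le p_{y'}+\frac{c_0}m\Big\}-\mathbf 1\Big\{\tilde p_{xy}<p_y-\frac{c_0}m\Big\}+\frac Cm\Big).
$$

By (2), $\mathbb EX\le-c_0\varepsilon/2$ for large $m$. By independence, $\operatorname{Var}X\le C/K$. Chebyshev's inequality gives $\mathbb P(X\ge0)\le Cm/K=Cn/K^2$. When $X<0$, the ball contains no local minimizer. ∎

### A.3 Propositions 3 and 5

Let $\beta$ be the supremum of $|\psi_y(p)|$ over all $y$ and all $p$ with $\min_jp_j\ge\kappa$. We first bound the estimation error in terms of $\beta$.

In both propositions, $\tilde p_y$ given $S$ has law $\mathrm{Beta}(S_y+a',m-S_y+a'')$ for fixed $a',a''\ge0$. A zero parameter is read as a point mass at the corresponding endpoint. With probability at least $3/4$, we have $|S_y/m-p_y|\le\varepsilon$. On this event, Stirling's formula bounds the Beta density below by $c/\varepsilon$ on $[p_y-\varepsilon,p_y+\varepsilon]$.

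For $R\ne0$, the identity of Knight (1998) states that

$$
|R-u|-|R|=-u\operatorname{sign}R+2\int_0^u\big(\mathbf 1\{R\le r\}-\mathbf 1\{R\le0\}\big)\,dr.
$$

With $R=\tilde p_y-p_y$, the expectation is at least $cu^2/(\varepsilon+|u|)-\beta|u|$. Apply this with $u=f_\theta(y|x)-f_{\theta_0}(y|x)$, and write $\delta=|\theta-\theta_0|$. By Assumption 1, each $|u|$ is at most $C\delta$, and the average of $u^2$ is at least $c\delta^2$. Thus

$$
\mathbb E\big[L(\theta)-L(\theta_0)\big]\ge\frac{2c\,\delta^2}{\varepsilon+\delta}-C\beta\delta\ge\frac{c\,\delta^2}{\varepsilon+\delta},
$$

where the last step holds if $\beta$ is small enough and $\delta\ge C'\varepsilon\beta$.

The summands of $L$ are independent and $CW_x/K$-Lipschitz in $\theta$. After symmetrization, $L$ is conditionally sub-Gaussian for the metric $CK^{-1}(\sum_xW_x^2)^{1/2}|\theta-\theta'|$. Dudley's entropy bound on a ball in $\mathbb R^d$ (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives

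$$
\mathbb E\sup_{|\theta-\theta_0|\le\delta}\big|(L-\mathbb EL)(\theta)-(L-\mathbb EL)(\theta_0)\big|\le\frac{C\delta}{\sqrt K}.
$$

Put $\delta_j=2^j(tn^{-1/2}+C'\varepsilon\beta)$. By Markov's inequality, a global minimizer lies at a distance in $(\delta_j,\delta_{j+1}]$ from $\theta_0$ with probability at most $CK^{-1/2}(1+\varepsilon/\delta_j)$. At most $C\log n$ of these shells meet $\Theta$. Since $\varepsilon/\sqrt K=n^{-1/2}$, summing gives

$$
\mathbb P_{\theta_0}\Big(|\tilde\theta-\theta_0|>\frac t{\sqrt n}+C'\varepsilon\beta\Big)\le\frac Ct+\frac{C\log n}{\sqrt K}. \tag{20}
$$

It remains to bound $\beta$.

*Fixed pseudo-counts.* For integers $i,j\ge0$ with $i+j\ge1$,

$$
\mathbb P\big(\mathrm{Beta}(i,j)\le p_y\big)=\mathbb P\big(\mathrm{Bin}(i+j-1,p_y)\ge i\big). \tag{21}
$$

Take an integer $A\ge\max(a',a'',1)$. Given $S$, the law of $\tilde p_y$ lies stochastically between $\mathrm{Beta}(S_y,m-S_y+A)$ and $\mathrm{Beta}(S_y+A,m-S_y)$. Let $S_y'$ be an independent copy of $S_y$. By (21),

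$$
\mathbb P(S_y'-S_y\ge A)\le\mathbb P_p(\tilde p_y\le p_y)\le\mathbb P(S_y'-S_y\ge-A).
$$

The difference $S_y'-S_y$ is symmetric, and its atoms are $O(\varepsilon)$. Hence $\beta=O(\varepsilon)$, and (20) proves Proposition 3.

*Jeffreys' marginals.* The step from $p_y$ to $\tilde p_y$ is the beta-binomial chain studied by Diaconis et al. (2008). For this prior, its kernel has a closed form. Write $p_y=\sin^2\phi$ and $\tilde p_y=\sin^2\tilde\phi$, with angles in $(0,\pi/2)$. By the duplication formula, $\binom mi/B(i+\frac12,m-i+\frac12)$ is proportional to $\binom{2m}{2i}$ as a function of $i$. Summing over $S_y=i$ shows that $\tilde\phi$ has density

$$
C_m\big\{\cos^{2m}(\tilde\phi-\phi)+\cos^{2m}(\tilde\phi+\phi)\big\},\qquad C_m^{-1}=\int_{-\pi/2}^{\pi/2}\cos^{2m}r\,dr.
$$

Therefore

$$
\mathbb P_p(\tilde p_y\le p_y)=C_m\int_0^{2\phi}\cos^{2m}r\,dr=\frac12+C_m\int_{\pi/2}^{2\phi}\cos^{2m}r\,dr.
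$$

Here $C_m=O(\sqrt m)$ and $|\cos2\phi|=|1-2p_y|\le1-2\kappa$. Hence $\varepsilon\beta\le Ce^{-4\kappa m}$, and (20) proves Proposition 5. ∎

### A.4 Corollary 1

Proposition 3 gives the upper bound. Suppose that some priors contract uniformly at a rate that is $o(n^{-1/2}+K/n)$ along a subsequence. Pass to a further subsequence on which $K^2/n$ either diverges or is bounded.

In the first case, Proposition 2 gives a contradiction. In the second, the rate is $o(n^{-1/2})$. Then $\tilde\theta$ would consistently distinguish $\theta_p$ from $\theta_{p'}$ for $p,p'\in U$ with $|p-p'|=n^{-1/2}$. This is impossible, because the $\chi^2$ divergence between the two samples is bounded. ∎

### A.5 Proposition 4

By symmetry, assume $p_1<1/2$. Write $S_1=S''+Y$, where $S''\sim\mathrm{Bin}(m-1,p_1)$ and $Y\sim\mathrm{Bernoulli}(p_1)$ are independent. Let $S'$ be an independent copy of $S''$. By (21),

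$$
\mathbb P_p(\tilde p_1\le p_1)=\mathbb P(S'\ge S''+Y)=\tfrac12+\big(\tfrac12-p_1\big)\,\mathbb P(S'=S'')\ge\tfrac12+c'\varepsilon.
$$

The last step uses Cauchy–Schwarz and the fact that $O(\sqrt m)$ values carry half the mass of $S'$.

For $0<i<m$, the $\mathrm{Beta}(i,m-i)$ density at $r$ is $(m-1)\,\mathbb P(\mathrm{Bin}(m-2,r)=i-1)$. Near $p_1$, this is at most $C\sqrt m$. For small $c$, it follows that

$$
\mathbb P_p(\tilde p_1<p_1-c/m)\ge\tfrac12+c'\varepsilon/2.
$$

The complementary event is $\{\tilde p_2\le p_2+c/m\}$. So (2) holds with $y=1$ and $y'=2$ for small $c$. The argument of Section A.2 used the prior only through (2), and it now gives (3). ∎
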